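# Swept Dampening: The Cost of Depth in Pure Differentially Private Decision Tree Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *local dampening mechanism* of Farias et al. improves private ID3 by calibrating each split to the local sensitivity of the information gain. It still divides the privacy budget by the depth $h$ of the tree. We study how far this can be improved under pure $\epsilon$-differential privacy, for $\epsilon\le1$, two classes and binary tests, when every split must have nearly maximal gain. Suppose there are at most $N$ records, $K$ tests and $U$ possible attribute vectors. Let $LS$ be the element local sensitivity of the best test at a node. We prove two results.

(i) With high probability, error $O\big((LS+1)\log(KN)\min\{h,\log(UN)\}/\epsilon\big)$ is achievable at all nodes at once. The error therefore stops growing with the depth. Our mechanism for deep trees takes exponential time.

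(ii) For some families of tests, every mechanism has error $\Omega\big((LS+1)\log K\min\{h,\log U\}/\epsilon\big)$ at some node with probability at least $1/2$. This needs $K\le U$, with $K$ polynomially large in $\min\{h,\log U\}$, and $N$ polynomially large in that quantity and in $(\log K)/\epsilon$.

The bounds match when, in addition, $K\ge N^{\Omega(1)}$. In that regime, dividing the budget by the depth is optimal up to depth $\Theta(\log U)$ and suboptimal beyond it.

**Keywords** Differential Privacy · Decision Tree Induction · Local Sensitivity · Lower Bounds

## 1 Introduction

A top-down learner such as ID3 grows a tree by choosing, at each node, the test with the largest information gain. Each choice is a non-numeric query. Friedman and Schuster [12] answer these queries with the exponential mechanism and share the budget among the $h$ levels. With $N$ records and $K$ tests, the standard analysis bounds the gain lost at each split by
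$$O\big(h\cdot\log N\cdot\log(KN)/\epsilon\big).$$
The factor $\log N$ is the global sensitivity of the unnormalized gain.

Farias et al. [10] target this factor. They define *element local sensitivity*, compute it for the information gain, and use it in their local dampening mechanism. They keep the division of the budget. This leaves two questions. Can $\log N$ be replaced at every node by the local sensitivity of the best test? And is the factor $h$ necessary?

**Example 1.** Suppose a record has $d$ numeric attributes, each discretized into $b$ bins, and a test compares one attribute with a threshold. There are $K=d(b-1)$ tests and $U=b^d$ attribute vectors. A greedy tree may cut off one bin at a time, so its depth can reach $d(b-1)$. A record, on the other hand, is described by about $d\log_2b$ bits.

In this paper we show that the cost of privacy is governed by the smaller of these two numbers, the depth and the description length of a record.

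The reason is as follows. A record has little influence on a test that separates it from only a small fraction of each class. Its total influence on the tests that *are* chosen along its path is therefore logarithmic. It may still count against tests that are *not* chosen at every level. Pure differential privacy must account for this even when it is extremely unlikely. We show that the worst-case price of doing so is a factor of order $\log U$.

Our contributions, all for two classes, binary tests and $\epsilon\le1$, are the following:

- We introduce the *swept dampening mechanism*. It tries every integer shift of a dampened utility in decreasing order and does not divide the budget among shifts or levels. It is $\epsilon$-differentially private and takes exponential time (Section 3).
- We prove that error $O\big((LS+1)\log(KN)\min\{h,\log(UN)\}/\epsilon\big)$ is achievable at all nodes. The main tool is a bound on sequences of exponential mechanism calls that does not depend on the number of calls (Sections 4.1 and 4.2).
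- We prove a lower bound for all mechanisms, top-down or not. Write $m=\min\{h,\log_2U\}$. In the worst case over families of tests, it matches the upper bound when $N^{\Omega(1)}\le K\le U$, $K\ge\max\{m^2,2^{30}\}$ and $N\ge36m^3(\log_2K)/\epsilon$ (Section 4.3).
- We apply the bounds to two settings, with $N$ polynomially large in the lower bounds. For ID3 on $d\ge2h$ binary attributes, linear dependence on $h$ is necessary (Section 5). For Example 1, the dependence is $\min\{h,d\}$ up to logarithmic factors (Section 6).

Section 2 gives the definitions, Section 3.4 discusses related work, and Section 7 concludes. The privacy theorem is proved where it is stated. The other proofs are in the appendix.

## 2 Differential Privacy

A record is a pair $(x,c)$, where the point $x$ lies in a public set $\mathcal X$ of size $U$ and the class $c$ is $0$ or $1$. A dataset $T$ is a multiset of at most $N$ records, with $N$ public. The distance $\operatorname{dist}(T,T')$ is the least number of insertions and removals that turn $T$ into $T'$.

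**Definition 1** ($\epsilon$-Differential Privacy [9]). A mechanism $\mathcal M$ is $\epsilon$-differentially private if $\Pr[\mathcal M(T)=o]\le e^{\epsilon}\Pr[\mathcal M(T')=o]$ for every output $o$ whenever $\operatorname{dist}(T,T')\le1$.

At distance $n$, the ratio is then at most $e^{\epsilon n}$. We assume $0<\epsilon\le1$ throughout.

### 2.1 The Decision Tree Setting

There is a public family $\mathcal A$ of $K$ tests $A:\mathcal X\to\{0,1\}$. The *table* of $(T,A)$ consists of the four counts $\tau_{j,c}$ of records of class $c$ on side $j$, that is, with $A(x)=j$. Let $\tau_j$ be the total on side $j$ and $n_c$ the total of class $c$. Put
$$\Phi(y_0,y_1)=(y_0+y_1)\ln(y_0+y_1)-y_0\ln y_0-y_1\ln y_1 .$$
This function is concave, and nondecreasing in each argument. The unnormalized information gain is
$$G(T,A)=\Phi(n_0,n_1)-\sum_j\Phi(\tau_{j,0},\tau_{j,1})=\min_{q\in[0,1]}\sum_c n_c\,\mathrm{kl}\Big(\frac{\tau_{1,c}}{n_c}\,\Big\|\,q\Big).\tag{1}$$
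Here $\mathrm{kl}$ is the binary relative entropy, and empty classes are omitted. The second equality is the usual variational formula for mutual information, and it also holds for fractional tables. Up to the base of the logarithm, the utility in [10] is $G$ without the term $\Phi(n_0,n_1)$, which does not depend on $A$.

A mechanism outputs a binary tree of depth at most $h$. Let $T_v$ be the records that reach node $v$, and let $A_v$ be the test at $v$. At a leaf we set $G(T_v,A_v)=0$.

**Definition 2** (Error). The error at a node $v$ of depth less than $h$ is
$$\mathcal E_v=\max_{A\in\mathcal A}G(T_v,A)-G(T_v,A_v).$$

We ignore the class labels of the leaves. The leaves hold disjoint data, so noisy class counts for all of them cost one further share of the budget, whatever the depth.

### 2.2 Sensitivity in the Decision Tree Setting

**Definition 3** (Element Local Sensitivity [10]). $LS(T,t,A)$ is the largest change in $\sum_j\Phi(\tau_{j,0},\tau_{j,1})$ caused by changing one count by one, over all tables within $\ell_1$ distance $t$ of the table of $(T,A)$. We write $LS_v=LS(T_v,0,A^*)$, where $A^*$ is a test of largest gain at $v$.

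Adding a record to cell $(j,c)$ increases this sum by $f(\tau_j)-f(\tau_{j,c})$, where
$$f(n)=(n+1)\ln(n+1)-n\ln n=\int_n^{n+1}(1+\ln y)\,dy.$$
The function $f$ is increasing and concave, with $f(0)=0$ and $f(1)=2\ln2$. Hence $LS_v\le1+\ln(N+1)$. The integral also gives
$$f(n)-f(n')\le\ln(n/n')\qquad\text{for }n\ge n'>0.\tag{2}$$

## 3 Swept Dampening Mechanism

### 3.1 Dampening Function

The dampening function of [10] measures a utility score by the number of worst-case changes needed to bring it to zero, or to a shift $s$. We use a variant that counts records moved between the two sides of a test.

**Definition 4** (Robust Gain and Dampening Function). For real $z\ge0$, let
$$G_z(T,A)=\min\Big\{\sum_c n_c\,\mathrm{kl}(p_c\|q)\ :\ q,p_0,p_1\in[0,1],\ \ |n_cp_c-\tau_{1,c}|\le z\ \text{ for }c=0,1\Big\}.$$
For a shift $s>0$, let $D(T,A,s)=\inf\{z\ge0:G_z(T,A)<s\}$.

By (1), $G_z$ is the least gain obtainable by moving at most $z$ records of each class, fractions allowed. It is nonincreasing in $z$, equals $G$ at $z=0$, and vanishes for $z\ge|T|$. Consequently
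$$D(T,A,s)>0\ \Rightarrow\ G(T,A)\ge s,\qquad G_t(T,A)\ge s\ \Rightarrow\ D(T,A,s)\ge t.\tag{3}$$

The loss from using the robust gain is controlled by the element local sensitivity at distance $0$.

**Lemma 1.** For $t\ge1$, $\ G(T,A)-G_t(T,A)\le4t\,\big(LS(T,0,A)+\ln2\big)$.

The next lemma shows that records on one side of a test matter little when the other side is small. It holds for datasets at any distance.

**Lemma 2.** Fix a test $A$ and a side $j$. Let $\sigma=\max_c\tau_{j,c}/n_c$, taken over the nonempty classes of $T$, with $\sigma=0$ if $T$ is empty. Suppose $T'$ is obtained from $T$ by $\kappa$ insertions and removals on side $j$ and $\kappa'$ on the other side. Then, for every $s>0$,
$$|D(T,A,s)-D(T',A,s)|\le\kappa+4\sigma\kappa'.$$
In particular, $D(\cdot,A,s)$ has global sensitivity at most $1$.

### 3.2 Swept Dampening Mechanism

Fix a failure probability $\beta\in(0,1)$ and set
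$$\eta=\frac{\epsilon}{96\ln(4UN/\beta)},\qquad t_0=\frac2\eta\ln\frac{8KN^2}{\beta}.$$
We first define a reference process, for which we make no privacy claim.

> **Algorithm 1:** Sweep($T$)
>
> Process the nodes of depth less than $h$ in breadth-first order, starting from the root. At node $v$:
>
> 1. For $s=N,N-1,\dots,1$, draw an option from $\mathcal A\cup\{\text{pass}\}$. Test $A$ has weight $\exp\big(\eta D(T_v,A,s)\big)$, and "pass" has weight $\exp(\eta t_0/2)$.
> 2. As soon as a test is drawn, place it at $v$, create the two children, and go to the next node.
> 3. If all $N$ draws are "pass", make $v$ a leaf.

The *transcript* $\omega$ is the sequence of all draws, and it determines the tree. The set of transcripts is finite and does not depend on $T$. Let $Q_T(\omega)>0$ be the probability of $\omega$.

**Lemma 3.** With probability at least $1-\beta/2$ under $Q_T$, every node of depth less than $h$ satisfies $G(T_v,A_v)>\max_AG_{t_0}(T_v,A)-1$.

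**Definition 5** (Swept Dampening Mechanism). Let
$$W_T(\omega)=\max_{T'}\ e^{-\epsilon\operatorname{dist}(T,T')/2}\,Q_{T'}(\omega),\qquad Z_T=\sum_\omega W_T(\omega),$$
where $T'$ ranges over all datasets. The mechanism draws $\omega$ with probability $W_T(\omega)/Z_T$ and outputs its tree.

We call $W_T$ the *envelope*. Evaluating it from the definition takes exponential time.

### 3.3 Privacy Guarantee

**Theorem 1.** The swept dampening mechanism is $\epsilon$-differentially private.

*Proof.* Let $T_1$ and $T_2$ be neighbors. Their distances to any $T'$ differ by at most $1$. Hence $W_{T_1}(\omega)/W_{T_2}(\omega)\in[e^{-\epsilon/2},e^{\epsilon/2}]$ for every $\omega$. Summing over $\omega$ gives the same bounds for $Z_{T_1}/Z_{T_2}$. So the probability of each transcript changes by a factor of at most $e^\epsilon$, and the tree is a function of the transcript. ∎

### 3.4 Related Work

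#### 3.4.1 Private Decision Trees

The greedy algorithms of [10, 12, 20] allocate the budget among levels and apply sequential composition. Chaves et al. [7] change the selection step to use smooth sensitivity. PrivTree [21] avoids dividing a pure budget by the depth, and Lumberjack [17] and BetweenCut [2] find heavy nodes of deep trees under approximate privacy. These three methods decide which nodes to expand when the candidate splits are fixed independently of the data. We know of no earlier pure mechanism for greedy splits whose error is polylogarithmic in $N$, $K$ and $U$ at every depth.

#### 3.4.2 Privacy Costs Independent of the Number of Rounds

Gupta et al. [14] showed that repeated exponential mechanism calls are cheap when a record leaves the computation once it is covered. Cohen and Lyu [8] give a general charging technique, and Bun and Fang [4] apply the covering analysis to decision lists. Kaplan et al. [16] bound the costly steps along a path by showing that each one shrinks the data. Our bound on a record's influence on the chosen tests is in this spirit. These analyses give approximate privacy.

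Ghazi et al. [13] obtain pure privacy for coverage-type problems by subsampling. That approach uses scores that are monotone in the data, and the information gain is not.

#### 3.4.3 Sources of the Techniques

Distance-based scores are standard [1]. Guarantees in terms of the sensitivity of the best candidate go back to Raskhodnikova and Smith [18].

Envelopes of output distributions appear in the extension theorem of Borgs et al. [3]. Fitzsimons [11] uses the upper envelope of a selection transcript for pure query release, and Zou [22] treats that problem by smoothing the input. Those works have linear scores, and the number of rounds enters their analyses. Our scores are nonlinear, and Lemma 4 has no dependence on the number of rounds. Its proof views $Z_T$ as a penalized Shtarkov sum [19] and uses the multiplicative update of Cesa-Bianchi et al. [6].

Our lower bound is a packing argument [15]. The parity family in Lemma 7 is the one that makes learning many parities at once expensive under pure privacy [5]. We embed it in a single path of a greedy tree while controlling the local sensitivity.

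## 4 Accuracy Analysis

Since $W_T\ge Q_T$, the mechanism inherits the accuracy of Algorithm 1 if $Z_T$ is close to $1$. To show this, we construct one probability distribution that nearly dominates every term of the envelope.

### 4.1 The Mass of the Envelope

Consider any process with a bounded number of rounds. The earlier outcomes determine whether round $i$ takes place, and its finite set of options. Let $Q$ be a law on transcripts $\omega=(r_1,r_2,\dots)$ with positive conditional distributions $Q_i$. Everything indexed by $i$ may depend on $r_1,\dots,r_{i-1}$.

**Definition 6** (Influence and Tilt). Weights $a_i(x,r)\in[0,1]$ form an *influence function of load $H$* if $\sum_ia_i(x,r_i)\le H$ for every $x\in\mathcal X$ and every transcript. For $\theta\in[0,\infty)^{\mathcal X}$, a law $Q'$ is a *$\theta$-tilt* of $Q$ if, after every history,
$$Q'_i(r)\propto Q_i(r)\,e^{y_i(r)}\quad\text{for some }y_i\text{ with }\ |y_i(r)|\le\sum_x\theta(x)\,a_i(x,r).$$

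The load counts only the options that are drawn. Influence on the other options may add up to an arbitrarily large amount.

**Lemma 4.** Given $Q$ and an influence function of load $H$, there is a probability distribution $P$ on transcripts with the following property. For every $\theta\in[0,N]^{\mathcal X}$, every $\theta$-tilt $Q'$ of $Q$ and every transcript $\omega$,
$$\ln\frac{Q'(\omega)}{P(\omega)}\le\frac\beta2+4\|\theta\|_1\Big(H+\ln\frac{4UN}{\beta}\Big).$$

For Algorithm 1, Lemma 2 supplies an influence function of load $O(\log(UN))$. This gives the following bound.

**Lemma 5.** $Z_T\le e^{\beta/2}$ for every dataset $T$ and every depth $h$.

### 4.2 Upper Bound

**Theorem 2.** Let $0<\epsilon\le1$, $0<\beta<1$ and
$$t=\frac1\epsilon\,\min\Big\{16h,\ 192\ln\frac{4UN}\beta\Big\}\,\ln\frac{8KN^2}{\beta}.$$
For every family of $K$ binary tests on $U$ points there is an $\epsilon$-differentially private mechanism with the following guarantee. On every two-class dataset of at most $N$ records, with probability at least $1-\beta$, every node $v$ of depth less than $h$ satisfies
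$$G(T_v,A_v)>\max_AG_t(T_v,A)-1\qquad\text{and}\qquad\mathcal E_v\le4t\,(LS_v+1).$$

The second term of the minimum comes from swept dampening. The first comes from running the same sweep with the sparse vector technique, at budget $\epsilon/h$ per level.

### 4.3 Lower Bound

The lower bound makes a small group of records dictate a long path of the tree.

**Definition 7** (Forcing). Let $\mathcal A_1,\dots,\mathcal A_L$ be families of tests on a set $\mathcal Y$. A multiset $Y$ of points of $\mathcal Y$ *forces* the sequence $(A_1,\dots,A_L)\in\mathcal A_1\times\dots\times\mathcal A_L$ *with margin $\gamma$* if, for every $\ell$:

1. $A_\ell$ is $0$ on all of $Y$;
2. every other test of $\mathcal A_\ell$ is $1$ on at least $\gamma$ points of $Y$.

**Lemma 6.** Let $L\le h$ and $0<\gamma\le n$. Suppose that $F$ distinct sequences are each forced with margin $\gamma$ by a multiset of $n$ points, and that $\epsilon n\le\ln(F/2)$. Let $\rho\ge36$ be an integer with $N\ge7\rho L^2n$. Then the tests can be extended to $L+1$ new points so that the following holds.

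Every $\epsilon$-differentially private mechanism, on some dataset and with probability at least $1/2$, outputs a tree with a node $v$ of depth less than $h$ such that
$$\mathcal E_v\ge\tfrac12\gamma\ln\rho .$$
The best test at $v$ is unique, and its element local sensitivity is at most $2\ln\rho$ at every distance below $n$. This remains true if we add tests that vanish on all these points.

We use two families. The second forces as many sequences as the first with far fewer points, which is what produces the product $\log K\cdot\log U$.

**Lemma 7.**

(a) For all $q\ge2$ and $n\ge1$, there are $L$ families of $q$ tests on $q^L$ points such that every sequence is forced by $n$ points with margin $n$.

(b) For all $k\ge1$ and $n\ge6k$, there are $L$ families of $2^k$ tests on $2^{k+L}$ points such that every sequence is forced by $n$ points with margin $n/4$.

**Theorem 3.** There is an absolute constant $c_0>0$ for which the following holds. Let $0<\epsilon\le1$, $2^{30}\le K\le U$ and $m=\min\{h,\log_2U\}$. Let $\rho\ge36$ be an integer, and suppose
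$$K\ge m^2,\qquad N\ge\rho\,m^3(\log_2K)/\epsilon .$$
Then there is a family of at most $K$ tests on at most $U$ points with this property. Every $\epsilon$-differentially private mechanism, on some dataset and with probability at least $1/2$, outputs a tree with a node $v$ such that
$$LS_v\le2\ln\rho\qquad\text{and}\qquad\mathcal E_v\ge c_0\,\frac{\ln\rho\cdot m\cdot\ln K}{\epsilon}.$$

**Corollary 1.** Assume the hypotheses of Theorem 3, and $K\ge N^a$ for a fixed $a>0$. Consider the guarantee that, on every dataset and with probability at least $2/3$, all nodes satisfy $\mathcal E_v\le\alpha\,(LS_v+1)$. The best $\alpha$ achievable under $\epsilon$-differential privacy for all families of at most $K$ tests on at most $U$ points is
$$\Theta\Big(\frac{\log K\cdot\min\{h,\log U\}}{\epsilon}\Big).$$

In this regime, the bound in the introduction admits two improvements. The factor $\log N$ becomes $LS_v+1$, and the factor $h$ becomes $\min\{h,\log U\}$. The resulting guarantee can be improved only by a constant factor.

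## 5 Application 1: ID3 on Binary Attributes

Here $\mathcal X=\{0,1\}^d$ and the tests are the attributes, as in two of the three datasets used for decision trees in [10]. A path has no use for more than $d=\log_2U$ tests, so the depth is the binding term.

**Corollary 2.** Let $d\ge2h$ and $n=\lfloor(h\ln\lfloor d/h\rfloor-\ln2)/\epsilon\rfloor\ge1$. Let $\rho\ge36$ be an integer with $N\ge7\rho h^2n$. Then every $\epsilon$-differentially private mechanism, on some dataset and with probability at least $1/2$, has error at least $\frac12n\ln\rho$ at a node with $LS_v\le2\ln\rho$.

This matches Theorem 2 when $d\ge\max\{h^2,N^{\Omega(1)}\}$. So for worst-node error on such inputs, the division of the budget in [10] costs only a constant factor.

## 6 Application 2: Continuous Attributes

We return to the threshold tests of Example 1.

**Corollary 3.** Consider threshold tests on $d$ attributes with $b\ge2$ values each.

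1. There is an $\epsilon$-differentially private mechanism that, with probability at least $0.99$, has at every node
$$\mathcal E_v=O\big((LS_v+1)\min\{h,\ d\log b+\log N\}\log(dbN)/\epsilon\big).$$
2. Let $L=\min\{h,\lfloor d/2\rfloor\}\ge3$, and let $\rho\ge36$ be an integer with $N\ge7\rho L^3/\epsilon$. Then every $\epsilon$-differentially private mechanism, on some dataset and with probability at least $1/2$, has error $\Omega(L\ln\rho/\epsilon)$ at a node with $LS_v\le2\ln\rho$.

Up to logarithmic factors, a tree of any depth on $d$ numeric attributes costs no more than a tree of depth $d$.

## 7 Conclusion

We have bounded from both sides the worst-node error of pure differentially private greedy trees with two classes and binary tests. In the regime of Corollary 1, the optimal error is proportional to $LS_v+1$ and grows linearly with the depth until depth $\Theta(\log U)$, after which it is flat.

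Our constants are large, and we make no claim of practical gains. Three questions remain open. The first is whether the depth-independent bound can be achieved in polynomial time. The second is the exact logarithmic factors for threshold tests. The third is whether the *average* error over the nodes can be smaller, since Lemma 6 produces only one bad node.

## A Proofs

### A.1 Proof of Lemma 1

Moving records keeps $\Phi(n_0,n_1)$ fixed and raises each cell by at most $t$. Since $\Phi$ is nondecreasing and concave and $t\ge1$, the term of side $j$ in (1) grows by at most
$$\Phi(\tau_{j,0}+t,\tau_{j,1}+t)-\Phi(\tau_{j,0},\tau_{j,1})\le t\,\big[\Phi(\tau_{j,0}+1,\tau_{j,1}+1)-\Phi(\tau_{j,0},\tau_{j,1})\big].$$
The bracket equals
$$\sum_c\big(f(\tau_j)-f(\tau_{j,c})\big)+\big(f(\tau_j+1)-f(\tau_j)\big),$$
which is at most $2LS(T,0,A)+2\ln2$ because $f$ is concave. Summing over the two sides gives the claim. ∎

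### A.2 Proof of Lemma 2

The definition of $G_z$ is symmetric in the two sides, so assume $j=1$. Call two multisets of records $S$ and $S'$ *$\lambda$-close* if, for all $z\ge0$,
$$G_{z+\lambda}(S,A)\le G_z(S',A)\quad\text{and}\quad G_{z+\lambda}(S',A)\le G_z(S,A).$$
Closeness parameters add along a chain. If $S$ and $S'$ are $\lambda$-close, then $|D(S,A,s)-D(S',A,s)|\le\lambda$.

We use two operations on a point $(p_0,p_1,q)$ of the minimization in Definition 4.

*Clipping at $u$* replaces each coordinate by its minimum with $u$. It does not increase any $\mathrm{kl}(p_c\|q)$: the two arguments are unchanged, or become equal, or one moves toward the other. It preserves the constraint of every class whose true rate $\tau_{1,c}/n_c$ is at most $u$.

*Mixing* applies when the total of class $c$ grows from $n'_c$ to $n_c=n'_c+r_c$. It replaces $p_c$ by $\hat p_c=(n'_cp_c+r_cq)/n_c$. By convexity, $n_c\mathrm{kl}(\hat p_c\|q)\le n'_c\mathrm{kl}(p_c\|q)$. Also $n_c\hat p_c=n'_cp_c+r_cq$.

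**Claim 1.** If $S$ is $S'$ plus one record on side $1$, then they are $1$-close.

Let the record have class $c$. Given a minimizer for $S$, use the same point for $S'$. The objective does not increase, and $n_cp_c-\tau_{1,c}$ changes by $1-p_c$. Given a minimizer for $S'$, mix. The objective does not increase, and $n_cp_c-\tau_{1,c}$ changes by $q-1$. This proves the claim.

**Claim 2.** Suppose every nonempty class of $S$ has rate at most $\sigma$. Let $S'$ be obtained by removing $r_c$ records of class $c$ from side $0$, for $c=0,1$. Then $S$ and $S'$ are $4\sigma(r_0+r_1)$-close.

Let $n_c$ be the class totals of $S$. The counts $\tau_{1,c}$ are the same in $S$ and $S'$.

Given a minimizer for $S$, clip at $\sigma$ and use the result for $S'$. The objective does not increase, and each constraint changes by $r_cp_c\le\sigma r_c$.

Given a minimizer for $S'$, clip at $2\sigma$, so that $q\le2\sigma$. Then treat each nonempty class of $S$ as follows.

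- If $r_c\le n_c/2$, the rate of the class in $S'$ is at most $2\sigma$, so clipping preserved its constraint. Mix. Its term does not increase, and its constraint changes by $r_cq\le2\sigma r_c$.
- If $r_c>n_c/2$, set $p_c=q$. Its term is $0$. Both $n_cq$ and $\tau_{1,c}$ lie in $[0,2\sigma n_c]$, so $|n_cq-\tau_{1,c}|\le2\sigma n_c\le4\sigma r_c$.

This proves the claim.

Now let $T^+$ be $T$ together with the records inserted on side $0$. Let $T''$ be $T^+$ without the records removed from side $0$. All rates of $T^+$ are at most $\sigma$. Claim 2, applied to $(T^+,T)$ and to $(T^+,T'')$, shows that $T$ and $T''$ are $4\sigma\kappa'$-close. By Claim 1, $T''$ and $T'$ are $\kappa$-close. This proves the inequality.

For the sensitivity statement, take $j$ to be the side of the changed record. ∎

### A.3 Proof of Lemma 3

Call a draw *bad* if it returns a test with $D=0$, or if it returns "pass" while some test has $D\ge t_0$. After any history, the first event has probability at most $Ke^{-\eta t_0/2}$ and the second at most $e^{-\eta t_0/2}$.

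Until the first bad draw, every chosen test has gain at least $1$ by (3), so both its children are nonempty. The partial tree then has at most $2N-1$ nodes, and each uses at most $N$ draws. A first bad draw must therefore be among the first $2N^2$ draws. The probability that there is one is at most
$$2N^2\cdot2Ke^{-\eta t_0/2}=\beta/2 .$$

Suppose no draw is bad. Fix $v$ and let $s^*=\lfloor\max_AG_{t_0}(T_v,A)\rfloor$, which is at most $N\ln2$. If $s^*=0$, the claim holds because gains are nonnegative. Otherwise, by (3), some test has $D\ge t_0$ at shift $s^*$. So the sweep stops at a shift $s\ge s^*$ with a test that has $D>0$. By (3) again, $G(T_v,A_v)\ge s\ge s^*$. ∎

### A.4 Proof of Lemma 4

Write $a_i(r)$ for the vector $(a_i(x,r))_{x\in\mathcal X}$. We define $P$ round by round, using vectors $\mu_i\in(0,\infty)^{\mathcal X}$. Start with $\mu_1(x)=\nu:=\beta/(4U)$ for all $x$. In round $i$, let
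$$\Psi_i(\mu)=\ln\sum_rQ_i(r)\,e^{-\langle\mu,a_i(r)\rangle},\qquad P_i(r)=Q_i(r)\,e^{-\langle\mu_i,a_i(r)\rangle-\Psi_i(\mu_i)},$$
and let $\bar a_i=\sum_rP_i(r)\,a_i(r)$. After the outcome $r_i$, set
$$\mu_{i+1}(x)=\mu_i(x)\Big(1+\tfrac12\big(\bar a_i(x)-a_i(x,r_i)\big)\Big).\tag{4}$$
This defines a probability distribution $P$ that depends on neither $\theta$ nor $Q'$.

Fix $\theta$, a $\theta$-tilt $Q'$ and a transcript $\omega$.

**One round.** The normalizer of $Q'_i$ is $\sum_rQ_i(r)e^{y_i(r)}\ge e^{\Psi_i(\theta)}$. Hence
$$\ln Q'_i(r_i)\le\ln Q_i(r_i)+\langle\theta,a_i(r_i)\rangle-\Psi_i(\theta).$$
The function $\Psi_i$ is convex, and its gradient at $\mu_i$ is $-\bar a_i$. So $\Psi_i(\mu_i)-\Psi_i(\theta)\le\langle\theta-\mu_i,\bar a_i\rangle$. Combining these two inequalities and then using (4),
$$
\begin{aligned}
\ln\frac{Q'_i(r_i)}{P_i(r_i)}&\le\langle\theta,\ a_i(r_i)+\bar a_i\rangle+\langle\mu_i,\ a_i(r_i)-\bar a_i\rangle\\
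&=\langle\theta,\ a_i(r_i)+\bar a_i\rangle+2\|\mu_i\|_1-2\|\mu_{i+1}\|_1 .
\end{aligned}
$$

**All rounds.** Let $\mu_*$ be the final vector, and let $E(x)=\sum_i\bar a_i(x)$. Summing over the rounds and using the load bound,
$$\ln\frac{Q'(\omega)}{P(\omega)}\le2U\nu+\sum_x\Big[\theta(x)\big(H+E(x)\big)-2\mu_*(x)\Big].\tag{5}$$

**Bounding $E(x)$.** For $a,\bar a\in[0,1]$, put $w=\bar a-a$. Then $w^2\le\bar a+a$. Since $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$,
$$\ln(1+w/2)\ge w/2-w^2/4\ge(\bar a-3a)/4 .$$
Applying this to every factor in (4) gives
$$E(x)\le3H+4\ln\big(\mu_*(x)/\nu\big).$$

The bracket in (5) is therefore at most
$$4\theta(x)H+4\theta(x)\ln\big(\mu_*(x)/\nu\big)-2\mu_*(x).$$
If $\theta(x)=0$, this is negative. Otherwise it is maximized at $\mu_*(x)=2\theta(x)$, where it equals
$$4\theta(x)\Big(H+\ln\frac{2\theta(x)}{e\nu}\Big)\le4\theta(x)\Big(H+\ln\frac N\nu\Big).$$
Substituting into (5), with $2U\nu=\beta/2$ and $N/\nu=4UN/\beta$, proves the lemma. ∎

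### A.5 Proof of Lemma 5

Fix $T$. The history before a draw determines the current node $v$ and the shift $s$. Let $\mathcal X_v$ be the set of points of $\mathcal X$ that reach $v$.

For each test $A$, choose a side that contains at most half of $\mathcal X_v$, and call it the *minor side*. Let $\sigma(v,A)$ be the quantity $\sigma$ of Lemma 2 for $T_v$, $A$ and this side. Define $a_i(x,\text{pass})=0$ and
$$a_i(x,A)=\begin{cases}1&\text{if }x\in\mathcal X_v\text{ is on the minor side},\\ \sigma(v,A)&\text{if }x\in\mathcal X_v\text{ is on the other side},\\ 0&\text{if }x\notin\mathcal X_v.\end{cases}$$

**Load.** Fix a point $x$ and a transcript. Only the tests placed on the path of $x$ contribute to $\sum_ia_i(x,r_i)$.

Each time $x$ is on the minor side, the set $\mathcal X_v$ shrinks by at least half and still contains $x$. This happens at most $\log_2U$ times.

At any other node of the path, let $n_c$ and $n'_c$ be the class totals of $T$ at that node and at the child containing $x$. Then
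$$\sigma(v,A_v)\le\sum_{c:\,n_c>0}\frac{n_c-n'_c}{n_c}\le\sum_c\ \sum_{n'_c<l\le n_c}\frac1l .$$
Along the path, these sums total at most $2(1+\ln N)$. So the weights have load
$$H=\log_2U+2\ln N+2\le2\ln(4UN/\beta).$$

**Tilt.** Let $T'$ be any dataset. Let $\xi(x)$ be the number of records at the point $x$ in the symmetric difference of $T$ and $T'$. By Lemma 2,
$$|D(T'_v,A,s)-D(T_v,A,s)|\le4\sum_x\xi(x)\,a_i(x,A).$$
The weight of "pass" does not depend on the data. So $Q_{T'}$ is a $\theta$-tilt of $Q_T$ with $\theta=4\eta\xi$. We have $\theta(x)\le8\eta N\le N$ and $\|\theta\|_1=4\eta\operatorname{dist}(T,T')$.

Lemma 4 now gives a distribution $P$, depending on $T$ but not on $T'$, such that
$$\ln\frac{Q_{T'}(\omega)}{P(\omega)}\le\frac\beta2+48\,\eta\operatorname{dist}(T,T')\ln\frac{4UN}\beta=\frac\beta2+\frac\epsilon2\operatorname{dist}(T,T').$$
Hence $W_T(\omega)\le e^{\beta/2}P(\omega)$ for every $\omega$, and so $Z_T\le e^{\beta/2}$. ∎

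### A.6 Proof of Theorem 2

**Case (1): the second term attains the minimum.** Then $t=t_0$. Use the swept dampening mechanism, which is private by Theorem 1. By Lemma 5, it gives each transcript probability at least $e^{-\beta/2}Q_T(\omega)$. So the event of Lemma 3 has probability at least $e^{-\beta/2}(1-\beta/2)\ge1-\beta$.

**Case (2): the first term attains the minimum.** We use AboveThreshold [9, Theorem 3.23]. Given queries of sensitivity $1$, it adds Laplace noise of scale $2/\epsilon'$ to a threshold and of scale $4/\epsilon'$ to each query. It reports the first query whose noisy value reaches the noisy threshold, and it is $\epsilon'$-differentially private.

At each node of depth less than $h$, run it with $\epsilon'=\epsilon/h$ and threshold $t/2$. The queries are the $NK$ values $D(T_v,A,s)$, in decreasing order of $s$. They have sensitivity $1$ by Lemma 2. Place the reported test at $v$, or make $v$ a leaf if nothing is reported. A record reaches at most $h$ such nodes, so the mechanism is $\epsilon$-differentially private.

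The first $2N$ nodes use at most $4KN^2$ noise variables. Each has magnitude at least $t/4$ with probability at most $e^{-\epsilon t/(16h)}=\beta/(8KN^2)$. So with probability at least $1-\beta$, all of them are smaller. In that event, reported queries have $D>0$ and rejected queries have $D<t$. The argument of Section A.3 then shows that the tree has fewer than $2N$ nodes and that $G(T_v,A_v)>\max_AG_t(T_v,A)-1$ at each node of depth less than $h$.

In both cases $t\ge1$. Lemma 1, applied to the best test at $v$, gives
$$\mathcal E_v\le4t(LS_v+\ln2)+1\le4t(LS_v+1).\qquad∎$$

### A.7 Proof of Lemma 6

**Construction.** Add points $o,w_1,\dots,w_L$. Extend each test of $\mathcal A_\ell$ to be $1$ at $w_\ell$ and $0$ at the other new points. Put
$$B_\ell=2n(L+1-\ell),\qquad R=2(\rho+2)nL^2 .$$
For a multiset $Y$ of at most $n$ points of $\mathcal Y$, the dataset $T_Y$ has three parts:

- a *reservoir* of $R$ records of each class at $o$;
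- for each $\ell$, a *block* at $w_\ell$ with $B_\ell$ records of class $0$ and $\rho B_\ell$ of class $1$;
- one record of class $0$ for each point of $Y$.

There are at most $2(\rho+1)nL^2+n\le R$ records outside the reservoir. So $|T_Y|\le3R\le7\rho L^2n\le N$.

Let $v_1$ be the root, and let $v_{\ell+1}$ be the side-$0$ child of $v_\ell$. Suppose $Y$ forces $(A_1,\dots,A_L)$ and the tree places $A_i$ at $v_i$ for every $i<\ell$. Then $v_\ell$ holds the reservoir, blocks $\ell,\dots,L$, and all of $Y$. We show that every choice other than $A_\ell$ at $v_\ell$ has error at least $\frac12\gamma\ln\rho$.

**Gains at $v_\ell$.** Let $\Gamma(y_0,y_1)$ be the gain of a split that puts $y_c$ records of class $c$ on side $1$. Let $p=y_0/(y_0+y_1)$, and let $r$ be the fraction of class $0$ on side $0$. Differentiating (1),
$$\frac{\partial\Gamma}{\partial y_0}=\ln\frac pr,\qquad\frac{\partial\Gamma}{\partial y_1}=\ln\frac{1-p}{1-r}.$$
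In every split below, fractional ones included, side $0$ contains the reservoir and at most $R$ other records. Hence $r\in[1/3,2/3]$. Put $g(y)=\Gamma(y,\rho y)$, so that $g(0)=0$. We need three estimates.

(i) At $(B_i+y,\rho B_i)$, with $i\ge\ell$ and $0\le y\le n$, we have $p\le2/(\rho+2)$. Since $\rho\ge36$,
$$\frac{\partial\Gamma}{\partial y_0}\le-\ln\frac{\rho+2}6\le-\frac12\ln\rho .$$

(ii) For $0<y\le B_\ell$, Pinsker's inequality gives
$$g'(y)=(\rho+1)\,\mathrm{kl}\Big(\frac1{\rho+1}\,\Big\|\,r\Big)\ge2(\rho+1)\Big(\frac13-\frac1{37}\Big)^2\ge\frac\rho6 .$$

(iii) For $0\le y\le n$, we have $\Gamma(y,0)\le n\ln3$, because $\partial\Gamma/\partial y_0=\ln(1/r)\le\ln3$ on that segment.

The test $A_\ell$ has gain $g(B_\ell)$, which is at least $\rho n/3$ by (ii). The other choices fall into three cases.

- Another test of $\mathcal A_\ell$ sends block $\ell$ and at least $\gamma$ records of $Y$ to side $1$. By (i), its error is at least $\frac12\gamma\ln\rho$.
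- A test of $\mathcal A_i$ with $i>\ell$ has gain at most $g(B_i)$ by (i). By (ii), its error is at least $\rho n/3$.
- A test of an earlier family, an added test, or a leaf has gain at most $n\ln3$ by (iii). Its error is at least $n(\rho/3-\ln3)$.

For $\rho\ge36$, the last two errors exceed $n\ln\rho\ge\gamma\ln\rho$.

**Sensitivity at $v_\ell$.** In the table of $A_\ell$, every cell is at least $2n$, and each side total is at most $\rho+1$ times either of its cells. In any table within distance $n$, cells keep at least half their value and side totals grow by at most half. So these ratios are at most $3(\rho+1)\le\rho^2$. By (2), the element local sensitivity of $A_\ell$ is at most $2\ln\rho$ at every distance below $n$.

**Packing.** Fix a mechanism. For the $F$ forced sequences, the events that $v_1,\dots,v_L$ carry that sequence are disjoint. One of them therefore has probability at most $1/F$ on $T_\emptyset$. Let $Y$ force it. Since $\operatorname{dist}(T_Y,T_\emptyset)=n$, its probability on $T_Y$ is at most $e^{\epsilon n}/F\le1/2$.

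So on $T_Y$, with probability at least $1/2$, there is a first $\ell\le L$ at which $v_\ell$ does not carry $A_\ell$. This node has depth $\ell-1<h$ and the required properties. ∎

### A.8 Proof of Lemma 7

(a) Let $\mathcal Y=\{1,\dots,q\}^L$. The $i$-th test of $\mathcal A_\ell$ is $1$ on $y$ exactly when $y_\ell\ne i$. Then $n$ copies of the point $(i_1,\dots,i_L)$ force the corresponding sequence with margin $n$.

(b) Choose $u_1,\dots,u_n\in\mathbb F_2^k$ so that every nonzero $s\in\mathbb F_2^k$ has $\langle s,u_i\rangle=1$ for at least $n/4$ indices $i$. By Hoeffding's inequality, a uniformly random choice fails with probability at most $2^ke^{-n/8}<1$. So such vectors exist.

Let $\mathcal Y=\mathbb F_2^k\times\mathbb F_2^L$. Let $\mathcal A_\ell$ consist of the tests
$$A_{\ell,s}(u,y)=y_\ell+\langle s,u\rangle,\qquad s\in\mathbb F_2^k .$$
Given $(s_1,\dots,s_L)$, let $Y$ consist of the $n$ points
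$$\big(u_i,\ (\langle s_1,u_i\rangle,\dots,\langle s_L,u_i\rangle)\big),\qquad i=1,\dots,n .$$
On the $i$-th point, $A_{\ell,s}$ equals $\langle s+s_\ell,u_i\rangle$. This is always $0$ if $s=s_\ell$. Otherwise it is $1$ for at least $n/4$ indices. ∎

### A.9 Proof of Theorem 3

Set
$$L=\min\Big\{h,\Big\lfloor\frac{\log_2U}2\Big\rfloor\Big\},\qquad k=\Big\lfloor\frac{\log_2K}{10}\Big\rfloor,\qquad n=\Big\lfloor\frac{(kL-1)\ln2}{\epsilon}\Big\rfloor .$$
Then $m/3\le L\le m$ and $k\ge\max\{3,(\log_2K)/14\}$. Since $kL\ge3$ and $\epsilon\le1$, we also have $kL/(5\epsilon)\le n\le kL/\epsilon$.

If $L\ge10$, then $n\ge6k$, and we use Lemma 7(b). It needs $2^{k+L}\le U^{0.6}$ points. If $L\le9$, we use Lemma 7(a) with $q=2^k$. It needs $2^{kL}\le U^{0.9}$ points.

In both cases there are at most $U$ points after the $L+1$ new ones are added. There are $L2^k\le K^{0.6}$ tests. All $F=2^{kL}$ sequences are forced with margin $n/4$, and $\epsilon n\le\ln(F/2)$. Finally,
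$$7\rho L^2n\le7\rho m^3k/\epsilon\le N .$$

Lemma 6 now gives, with probability at least $1/2$, a node with $LS_v\le2\ln\rho$ and
$$\mathcal E_v\ge\frac{n\ln\rho}8\ge\frac{kL\ln\rho}{40\epsilon}\ge\frac{\ln\rho\cdot m\cdot\log_2K}{1680\,\epsilon}.\qquad∎$$

### A.10 Proofs of the Corollaries

*Corollary 1.* Since $N^a\le K\le U$, we have $\ln(UN)=O(\log U)$ and $\ln(KN^2)=O(\log K)$. Theorem 2 with $\beta=1/3$ gives the upper bound. The node of Theorem 3 has $LS_v+1\le3\ln\rho$, so $\mathcal E_v/(LS_v+1)\ge c_0m\ln K/(3\epsilon)$ with probability at least $1/2$. This gives the lower bound. ∎

*Corollary 2.* Apply Lemmas 7(a) and 6 with $L=h$, $q=\lfloor d/h\rfloor$ and $\gamma=n$. Represent each point by its vector of $hq\le d$ test values, padded with zeros. Each test is then an attribute, and the remaining attributes vanish on the data. ∎

*Corollary 3.* Part 1 is Theorem 2 with $K=d(b-1)$ and $U=b^d$.

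For part 2, apply Lemmas 7(a) and 6 with $q=2$ and $\gamma=n=\lfloor(L-1)(\ln2)/\epsilon\rfloor$. This $n$ is $\Omega(L/\epsilon)$ and at most $L/\epsilon$. Represent the points as in Corollary 2, using the two lowest values of each attribute for $0$ and $1$. Each of the $2L$ tests is then the lowest threshold of one attribute, and all other thresholds vanish on the data. ∎
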